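# RECURRENT SEQUENTIAL CONTROL PROCESSES WITH BOUNDED COSTS: EXISTENCE AND STATIONARITY OF AVERAGE OPTIMAL RULES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markovian sequential control processes with denumerably many states and bounded costs. The criterion is the upper limit of the expected average cost. If the system can be steered from any state to any other with probability one, we prove that an optimal rule, in general randomized and time dependent, always exists. For communicating processes with finitely many decisions per state, we prove that every bounded cost has an optimal stationary rule with a steady state if and only if a uniform Foster–Lyapunov inequality holds. When no steady state is required, the existence of a non-randomized stationary optimal rule for every bounded cost is a $\mathbf\Pi^1_2$-complete property of the transition law, so no condition of Lyapunov type characterizes it.

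## 1. Introduction

We work in the setting of Derman [7]. At times $t=0,1,\ldots$ a system occupies a state $Y_t$ in a denumerable set $I$, and a decision $\Delta_t$ is chosen. State $i$ offers $K_i$ decisions. Decision $k$ costs $w_{ik}$ and sends the system to $j$ with probability $q_{ij}(k)$, whatever the earlier history. Unless the contrary is stated, each $K_i$ is finite and the costs are bounded.

A rule $R$ may use the whole history and may randomize. It is *Markov* if it uses only $t$ and $Y_t$, and *stationary* if it uses only $Y_t$. For an initial distribution $\beta$ put

$$J_T(\beta,R)=\frac1T\sum_{t=0}^{T-1}E\,w_{Y_t\Delta_t},\qquad Q_R(\beta)=\limsup_{T\to\infty}J_T(\beta,R),\qquad g(\beta)=\inf_R Q_R(\beta).$$

We write $i$ for the distribution concentrated at $i$. The rule $R$ is *optimal at* $\beta$ if $Q_R(\beta)=g(\beta)$.

For discounted costs, Derman proved first that an optimal rule exists and then that it can be chosen non-randomized and stationary. He closed by asking for conditions under which the same is true of $Q$. Accordingly, we say that the transition law has property (A) if

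> **(A)** for every bounded cost there is a non-randomized stationary rule that is optimal at every state.

Both halves of Derman's theorem can fail for $Q$. An example of Maitra (see [8]) has no optimal rule. In an example of Fisher and Ross [14], every stationary rule makes $I$ a positive recurrent class, yet none is optimal.

The subsequent theory has mainly supplied sufficient conditions. These include Hordijk's Lyapunov condition and its equivalents [16], [6], bounds on differences of discounted costs [21], [13], [23], and continuity of the average cost in the rule [22]. For constrained problems see [1]. The converse theorem of Cavazos-Cadena [5] concerns bounded solutions of the optimality equation, which is a stronger requirement than the existence of an optimal rule. The work closest to our first theorem is that of Yu [24], who obtains $\varepsilon$-optimal rules and shows that a reachability condition makes $g$ constant almost everywhere.

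Call the process *communicating* if, for all $i$ and $j$, some rule leads from $i$ to $j$ with positive probability. Call it *recurrent* if, for all $i$ and $j$, some rule does so with probability one. For recurrence it suffices that a single stationary rule make $I$ a recurrent class, positive or null.

We answer Derman's question in three parts.

1. In a recurrent process an optimal rule always exists, even under denumerably many feasible constraints (Theorem 1). No tightness, moment or drift assumption is needed.
2. In a communicating process, a Lyapunov inequality is necessary, as well as sufficient, for every bounded cost to have an optimal stationary rule with a steady state (Theorem 2). In particular, it is equivalent to (A) when every non-randomized stationary rule makes $I$ a positive recurrent class.
3. Once null recurrence is admitted, no condition of that logical form is equivalent to (A) (Theorem 3).

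Section 5 shows that Theorem 1 fails if randomization is forbidden, if recurrence is weakened to communication, or if the costs are unbounded.

## 2. Existence Theorem

In this section the $K_i$ may be denumerably infinite. When several costs $w^l$ are present, $J^l_T$ and $Q^l$ refer to $w^l$.

**Theorem 1:** *Let all costs be bounded.*

*(i) If the process is recurrent, then $g(\beta)$ does not depend on $\beta$, and for each $\beta$ some Markov rule is optimal at $\beta$.*

*(ii) Let the process be recurrent, let $w^1,w^2,\ldots$ be finitely or denumerably many costs, and fix $\beta$ and numbers $a_2,a_3,\ldots$. If some rule satisfies $Q^l_R(\beta)\le a_l$ for all $l\ge2$, then $Q^1_R(\beta)$ attains its minimum over such rules at a Markov rule.*

*(iii) In any process, if $g(i)=\sup_{j\in I}g(j)$, then some Markov rule is optimal at $i$.*

*(iv) In any process, every initial distribution has an optimal rule if and only if the following holds. For every $\beta$ and $\varepsilon>0$ there is a rule with $Q_R(\beta)\le g(\beta)+\varepsilon$ under which the distribution $\nu_t$ of $Y_t$ satisfies $g(\nu_t)\le g(\beta)$ for all $t$.*

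Since a rule may depend on $Y_0$, part (i) gives one rule that is optimal at all states. The condition in (iv) is an analogue, for distributions, of the thriftiness of Dubins and Savage [11].

**Proof:** We pass through a sequence of better and better rules. A change of rule may spoil the average cost over a long range of horizons. We therefore make each change at a random time, chosen among widely separated times, so that any given horizon is spoiled with small probability. Averaging over time in order to control all long horizons is familiar from work on the uniform value (see [20]).

After an increasing affine change we may assume that each cost takes values in $[0,1]$.

A *flow* is a sequence $x=(x_0,x_1,\ldots)$ of probability distributions on the pairs $(j,k)$ whose state distributions $\bar x_t(j)=\sum_kx_t(j,k)$ satisfy

$$\bar x_{t+1}(j)=\sum_{i,k}x_t(i,k)\,q_{ij}(k).$$

We say that $x$ starts at $\bar x_0$. Under any rule, the distributions of $(Y_t,\Delta_t)$ form a flow. Conversely, induction on $t$ shows that $x$ is generated by the Markov rule that chooses $k$ with probability $x_t(j,k)/\bar x_t(j)$ in state $j$ at time $t$, and arbitrarily when $\bar x_t(j)=0$. This is the construction of Derman and Strauch [9]. Thus we may write $J_T(x)$ and $Q(x)$ and argue with flows.

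Convex combinations of flows are flows, and $Q$ is convex. If $y$ starts at $\bar x_s$, then $(x_0,\ldots,x_{s-1},y_0,y_1,\ldots)$ is a flow, which we call *$x$ followed by $y$ at time $s$*. It has the same value of $Q$ as $y$.

**Lemma 1.** *Let $w^1,w^2,\ldots$ be costs with values in $[0,1]$, let $a_1,a_2,\ldots$ be non-negative numbers, and let $\mathcal P$ be a convex set of distributions on $I$. Call a flow $x$ $n$-good if*

$$\bar x_t\in\mathcal P\ \text{ for all }t,\qquad Q^l(x)<a_l+1/n\ \text{ for }l\le n.$$

*Suppose that, for every $\nu\in\mathcal P$ and every $n$, some $n$-good flow starts at $\nu$. Then at every $\beta\in\mathcal P$ there starts a flow $x$ with $Q^l(x)\le a_l$ for all $l$.*

**Proof:** We construct $n$-good flows $x^n$ starting at $\beta$, and integers $1\le N_1<N_2<\cdots$, such that

$$J^l_T(x^n)\le a_l+1/n\qquad(T\ge N_n,\ l\le n),\tag{1}$$

$$x^{n+1}_t=x^n_t\qquad(t<N_n),\tag{2}$$

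$$J^l_T(x^{n+1})\le a_l+2/n\qquad(T\ge N_n,\ l\le n).\tag{3}$$

Take for $x^1$ any $1$-good flow starting at $\beta$, and choose $N_1$ to satisfy (1).

Suppose $x^n$ and $N_n$ have been chosen. Put $t_1=N_n$ and proceed as follows for $r=1,\ldots,n$. Let $z^r$ be $x^n$ followed at time $t_r$ by an $(n+1)$-good flow starting at $\bar x^n_{t_r}$. Then $z^r$ is $(n+1)$-good, so we can choose $t_{r+1}>t_r$ with

$$J^l_T(z^r)\le a_l+1/n\qquad(T\ge t_{r+1},\ l\le n).\tag{4}$$

Set $x^{n+1}=(z^1+\cdots+z^n)/n$. By convexity this flow is $(n+1)$-good, and it satisfies (2).

To check (3), fix $T\ge N_n$ and $l\le n$. If $T\le t_r$, then $J^l_T(z^r)=J^l_T(x^n)\le a_l+1/n$ by (1). If $T\ge t_{r+1}$, the same bound holds by (4). At most one index $r$ has $t_r<T<t_{r+1}$, and its contribution to $J_T^l(x^{n+1})$ is at most $1/n$. This proves (3). Now choose $N_{n+1}>N_n$ to satisfy (1) for $n+1$.

By (2), there is a flow $x$ that agrees with $x^n$ at the times $t<N_n$, for every $n$. For $N_n\le T\le N_{n+1}$ and $l\le n$,

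$$J^l_T(x)=J^l_T(x^{n+1})\le a_l+2/n.$$

Hence $Q^l(x)\le a_l$ for all $l$. ∎

The lemma also applies to finitely many costs, by repeating one of them.

**Lemma 2.** *Let the process be recurrent. Given a flow $x$ and a distribution $\nu$, there is a flow $y$ starting at $\nu$ such that $J_T(y)-J_T(x)\to0$ for every bounded cost.*

**Proof:** Let $R$ be a Markov rule generating $x$. For $j\in I$, let $R^j$ steer the system from its initial state to $j$ with probability one, and then use $R$ with the clock reset to zero. Let $\tau$ be the time of arrival.

For a cost with values in $[0,1]$, the totals over $[0,T)$ and over $[\tau,\tau+T)$ differ by at most $\min(\tau,T)$. Therefore

$$|J_T(\nu,R^j)-J_T(j,R)|\le \frac{E\min(\tau,T)}{T}\to0.\tag{5}$$

Let $y$ be the mixture, with weights $\bar x_0(j)$, of the flows generated by the $R^j$ from $\nu$. Since $J_T(x)=\sum_j\bar x_0(j)J_T(j,R)$, bounded convergence gives the result. ∎

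We now prove the four assertions.

For (i), Lemma 2 shows that $g$ is constant. Apply Lemma 1 with $a_1=g$ and with $\mathcal P$ the set of all distributions.

For (ii), let $a_1$ be the infimum of $Q^1_R(\beta)$ over the rules satisfying the constraints, and take the same $\mathcal P$. For each $n$ an $n$-good flow starts at $\beta$. By Lemma 2 one starts at every $\nu$, and Lemma 1 applies.

For (iii), let $R$ use a rule that is $\varepsilon$-optimal at $j$ whenever $Y_0=j$. Fatou's lemma gives, for every $\nu$,

$$Q_R(\nu)\le\sum_j\nu(j)Q_R(j)\le g(i)+\varepsilon.$$

Apply Lemma 1 with $a_1=g(i)$ and the same $\mathcal P$.

For (iv), suppose first that $x$ is an optimal flow starting at $\beta$. Then $(x_t,x_{t+1},\ldots)$ has the same value of $Q$, so $g(\bar x_t)\le g(\beta)$. Conversely, $g$ is convex, so $\mathcal P=\{\nu:g(\nu)\le g(\beta)\}$ is convex. The stated condition, applied at each $\nu\in\mathcal P$, gives the hypothesis of Lemma 1 with $a_1=g(\beta)$. The theorem is proved. ∎

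## 3. Stationary Rules

From now on every $K_i$ is finite. Under a stationary rule $\{Y_t\}$ is a Markov chain, so the limits

$$\pi(j)=\lim_{T\to\infty}\frac1T\sum_{t<T}P(Y_t=j\mid Y_0=i)$$

exist. We call the rule *stable at $i$* if $\sum_j\pi(j)=1$. In that case $\pi$, the *steady state*, is an invariant distribution of the chain, and the convergence holds in $\ell^1(I)$ by Scheffé's theorem.

The Lyapunov condition we use is the following.

> **(L)** There are functions $V,u:I\to[0,\infty)$ and a constant $c\ge 0$ such that $\{i:u(i)\le r\}$ is finite for every $r$, and
> $$\sum_jq_{ij}(k)V(j)\le V(i)-u(i)+c\qquad\text{for all }i,k.$$

**Theorem 2:** *For a communicating process with every $K_i$ finite, the following are equivalent.*

*(a) For every bounded cost depending only on the state, there are a state $i$ and a stationary rule, possibly randomized, that is stable and optimal at $i$.*

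*(b) Condition (L) holds.*

*(c) For every bounded cost there is a non-randomized stationary rule that is stable and optimal at every state.*

*When these hold, one may take in (c) any limit, along discount factors $\alpha_n\to1$, of non-randomized stationary discount optimal rules.*

**Corollary:** *Suppose that the process is communicating and that every non-randomized stationary rule is stable at every state. Then (A) holds if and only if (L) holds.*

Thus the Fisher–Ross phenomenon, the absence of an optimal non-randomized stationary rule, occurs for a suitable bounded cost in every such process that violates (L).

**Proof of Theorem 2:** Clearly (c) implies (a). The new implication is from (a) to (b), and it occupies Lemmas 3 and 4. The implication from (b) to (c) is essentially known [16], [6]; Lemma 5 proves it in the form needed here.

We use three facts from functional analysis.

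- **James's theorem** [17]. A non-empty bounded closed convex subset of a real Banach space is weakly compact if every continuous linear functional attains its minimum on it.
- **The Eberlein–Šmulian theorem** (see [10]). Weakly compact subsets of a Banach space are weakly sequentially compact.
- **Schur's theorem** (see [10]). Weakly convergent sequences in $\ell^1$ converge in norm.

James's theorem has been used to pass from attainment to compactness in the theory of risk measures [18].

Let $U$ be the stationary rule that chooses uniformly among the available decisions. Its chain is irreducible because the process is communicating. Let $m_{ij}$ be its mean passage time from $i$ to $j$, with $m_{ii}=0$. Let $\Pi$ be the set of distributions that are invariant for some stationary rule.

**Lemma 3.** *If (a) holds, then the chain of $U$ is positive recurrent, and there are finite sets $F_1\subset F_2\subset\cdots$ with union $I$ such that $\pi(I\setminus F_n)\le2^{-n}$ for all $\pi\in\Pi$.*

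**Proof:** Number the states $1,2,\ldots$ and take $w_j=2^{-j}$. If the chain of $U$ were not positive recurrent, we would have $Q_U(i)=0$ for every $i$. A stable rule has positive average cost, so this would contradict (a). Hence the chain is positive recurrent. The process is therefore recurrent, and by Theorem 1 the value $g$ is constant for each bounded cost.

Now let $w\in\ell^\infty(I)$ be arbitrary. If $\pi$ is invariant for the stationary rule $D$, then

$$\sum_j\pi(j)w_j=Q_D(\pi)\ge g.$$

Equality holds for the steady state of the rule given by (a). So $w$ attains its minimum on $\Pi$, and hence on the closed convex hull of $\Pi$ in $\ell^1(I)$.

By James's theorem this hull is weakly compact. By the other two facts it is norm compact. The members of a norm compact subset of $\ell^1$ have uniformly small tails, which gives the sets $F_n$. ∎

The next lemma converts tightness into a drift inequality. Equivalences of this kind appear in [6] and, for diffusions, in [2].

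**Lemma 4.** *The conclusions of Lemma 3 imply (L).*

**Proof:** Let $u(i)$ be the number of $n$ with $i\notin F_n$. Then $u$ is finite, its sublevel sets are finite, $u\ge1$ off $F_1$, and

$$\sum_j\pi(j)u(j)\le1\qquad(\pi\in\Pi).\tag{6}$$

Put $V_0=0$. For $n\ge1$, put $V_n=0$ off $F_n$ and

$$V_n(i)=\max\Big\{0,\ u(i)-1+\max_k\sum_jq_{ij}(k)V_{n-1}(j)\Big\}\qquad(i\in F_n).$$

By induction, $V_n$ is non-decreasing in $n$. We claim that

$$V_n(i)\le\max_{j\in F_1}m_{ji}.\tag{7}$$

Granting this, $V=\lim V_n$ is finite, and monotone convergence gives (L) with $c=1$.

To prove (7), suppose $V_n(i)>0$ and start the system at $i$. Let $\sigma$ be the first $t$ with $V_{n-t}(Y_t)=0$. At each time $t<\sigma$, use a decision attaining the maximum in the definition of $V_{n-t}(Y_t)$. Then $1\le\sigma\le n$, the states before time $\sigma$ lie in $F_n$, and

$$V_n(i)=E\sum_{t<\sigma}\big(u(Y_t)-1\big).$$

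From time $\sigma$ on, use $U$. Let $\tau$ be the first $t\ge\sigma$ with $Y_t=i$. Then

$$E\tau\le n+n\max_{l\in F_n}\max_k\sum_jq_{lj}(k)m_{ji}<\infty.$$

Indeed, each inner sum is at most $K_l$ times the mean of the first positive time at which $U$, started at $l$, visits $i$.

Let $z(j,k)$ be the expected number of times $t<\tau$ with $(Y_t,\Delta_t)=(j,k)$, and let $z(j)=\sum_kz(j,k)$. Since $Y_0=Y_\tau$,

$$z(j)=\sum_{l,k}z(l,k)q_{lj}(k).$$

So $z(\cdot)/E\tau$ is invariant for a stationary rule that chooses $k$ with probability $z(j,k)/z(j)$ wherever $z(j)>0$. By (6), $E\sum_{t<\tau}(u(Y_t)-1)\le0$. Consequently

$$V_n(i)\le E\sum_{\sigma\le t<\tau}\big(1-u(Y_t)\big)\le E\,\#\{t:\sigma\le t<\tau,\ Y_t\in F_1\}.$$

The last count is at most the time from the first visit to $F_1$ in $[\sigma,\tau)$ until $\tau$. The strong Markov property now gives (7). ∎

**Lemma 5.** *If (L) holds, then every stationary rule is stable at every state, and every limit of discount optimal rules described in Theorem 2 is optimal at every state.*

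**Proof:** Under any rule started at $i$, condition (L) gives

$$EV(Y_T)+\sum_{t<T}Eu(Y_t)\le V(i)+cT.\tag{8}$$

The averaged distributions of $Y_0,\ldots,Y_{T-1}$ are therefore tight, which proves stability. In particular the chain of $U$ is positive recurrent, and all $m_{ij}$ are finite.

Assume $0\le w\le1$. Let $\psi_\alpha$ be the minimal $\alpha$-discounted cost. By [7] it is attained at all states by a non-randomized stationary rule $f_\alpha$, and

$$\psi_\alpha(i)\le w_{ik}+\alpha\sum_jq_{ij}(k)\psi_\alpha(j),\quad\text{with equality for }k=f_\alpha(i).\tag{9}$$

Thus, for any stationary rule and any entrance time $\tau$ of finite mean,

$$\psi_\alpha(i)\le E\Big[\sum_{t<\tau}\alpha^tw_{Y_t\Delta_t}+\alpha^\tau\psi_\alpha(Y_\tau)\Big],$$

with equality for $f_\alpha$. Both the sum and $(1-\alpha^\tau)\psi_\alpha(Y_\tau)$ lie in $[0,\tau]$. Using first $U$ and then $f_\alpha$, we obtain

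$$\psi_\alpha(i)-\psi_\alpha(j)\le m_{ij},\qquad |\psi_\alpha(i)-E^{f_\alpha}\psi_\alpha(Y_\tau)|\le E^{f_\alpha}\tau.\tag{10}$$

Fix a state $o$ and put $h_\alpha=\psi_\alpha-\psi_\alpha(o)$. Given $\varepsilon>0$, let $B$ be the finite set $\{u\le c+1/\varepsilon\}$. Off $B$, the expected decrease of $V$ in one step is at least $1/\varepsilon$. So under any rule the entrance time into $B$ from $i$ has mean at most $\varepsilon V(i)$. By (10),

$$|h_\alpha(i)|\le\varepsilon V(i)+\max_{j\in B}(m_{jo}+m_{oj}).\tag{11}$$

Let $\alpha_n\to1$ with $f_{\alpha_n}\to f$ pointwise. Such sequences exist because the $K_i$ are finite. Along a subsequence, $h_{\alpha_n}\to h$ pointwise and $(1-\alpha_n)\psi_{\alpha_n}(o)\to\gamma$. By (9), (11) and dominated convergence,

$$\gamma+h(i)\le w_{ik}+\sum_jq_{ij}(k)h(j),\quad\text{with equality for }k=f(i).$$

Hence, for every rule $R$,

$$J_T(i,R)\ge\gamma+\frac{h(i)-Eh(Y_T)}T,$$

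with equality for $f$. By (8) and (11), $\limsup_T E|h(Y_T)|/T\le\varepsilon c$ for every $\varepsilon>0$. Thus $Q_R(i)\ge\gamma=Q_f(i)$. ∎

Lemmas 3, 4 and 5 establish Theorem 2, and the corollary follows at once. ∎

## 4. Impossibility Theorem

One might hope that some weakening of (L) is equivalent to (A) when no steady state is required. We now show that this is impossible.

For fixed $I$ and $\{K_i\}$, the transition laws form a Polish space $\mathcal Q$ under coordinatewise convergence. A condition on $q\in\mathcal Q$ is $\mathbf\Sigma^1_2$ if it can be written as

$$\text{there is a real sequence }\xi\text{ such that, for every real sequence }\eta,\quad(q,\xi,\eta)\in B,\tag{12}$$

with $B$ a Borel set. A condition is $\mathbf\Pi^1_2$ if its negation is $\mathbf\Sigma^1_2$. The same definitions apply in any Polish space.

In (12), $\xi$ can list Lyapunov functions, constants, finite sets and particular rules, while $\eta$ can range over all rules and all distributions. So (L), simultaneous Doeblin conditions, and tightness of the invariant distributions all have this form.

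Write $\mathbb N=\{1,2,\ldots\}$ and $\mathcal C=\{0,1\}^{\mathbb N}$. Let $z|m$ denote the first $m$ terms of $z$. We use two standard facts [19, Sections 25 and 37].

- Some $\mathbf\Pi^1_2$ subset of $\mathcal C$ is not $\mathbf\Sigma^1_2$.
- For every $\mathbf\Pi^1_2$ set $Z\subset\mathcal C$ there is a set $S$ of triples of finite sequences of equal length, closed under truncation, such that

$$z\in Z\iff\forall x\in\mathcal C\ \ \exists y\in\mathbb N^{\mathbb N}\ \ \forall m\quad(z|m,x|m,y|m)\in S.\tag{13}$$

Let $\mathcal Q_0$ consist of the recurrent transition laws for which some state is reached with probability one from every state under every rule.

**Theorem 3:** *There are a denumerable set $I$ and numbers $K_i\in\{1,2\}$ for which the following holds. Property (A) is $\mathbf\Pi^1_2$. For every $\mathbf\Pi^1_2$ set $Z\subset\mathcal C$ there is a continuous map $z\mapsto q^z$ from $\mathcal C$ into $\mathcal Q_0$ such that $q^z$ has property (A) if and only if $z\in Z$. Consequently no condition of the form (12) is necessary and sufficient for (A), even within $\mathcal Q_0$.*

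**Proof:** The proof has a combinatorial part and a probabilistic part.

By a *family* we mean a collection $\mathcal F$ of finite subsets of $\mathbb N$ that contains all singletons and is closed under taking subsets. An *$\mathcal F$-set* is an infinite set all of whose finite subsets belong to $\mathcal F$. The family is *tall* if every infinite subset of $\mathbb N$ contains an $\mathcal F$-set.

The first lemma is a form of a result of Grebík and Hrušák [15, Proposition 3], which goes back to Becker, Kahane and Louveau [3]. We give a direct proof.

**Lemma 6.** *For every $\mathbf\Pi^1_2$ set $Z\subset\mathcal C$ there are families $\mathcal F_z$, $z\in\mathcal C$, such that $\mathcal F_z$ is tall exactly when $z\in Z$. Whether a given $m$-element set belongs to $\mathcal F_z$ depends only on $z|m$.*

**Proof:** Take $S$ as in (13), and list the finite binary strings without repetition as $s_1,s_2,\ldots$. Put all sets with at most one element in $\mathcal F_z$. For $m\ge2$, put $\{n_1<\cdots<n_m\}$ in $\mathcal F_z$ if there are $x\in\{0,1\}^m$ and $y\in\mathbb N^m$ with $(z|m,x,y)\in S$ and

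$$s_{n_j}\text{ extends }x|j,\qquad y_j\le n_j\qquad(j=1,\ldots,m).\tag{14}$$

The $j$-th element of a subset is $n_l$ for some $l\ge j$. So truncations of $x$ and $y$ serve for the subset, and $\mathcal F_z$ is a family.

Let $z\in Z$ and let $X\subset\mathbb N$ be infinite. Choosing digits successively, we find $x\in\mathcal C$ such that each $x|j$ is extended by $s_n$ for infinitely many $n\in X$. Take $y$ from (13), and choose $n_1<n_2<\cdots$ in $X$ satisfying (14) for all $j$. These numbers form an $\mathcal F_z$-set.

Conversely, let $\mathcal F_z$ be tall and let $x\in\mathcal C$. There is an $\mathcal F_z$-set $\{n_1<n_2<\cdots\}$ such that every $s_{n_j}$ is an initial segment of $x$. For $m\ge2$, the binary string witnessing $\{n_1,\ldots,n_m\}\in\mathcal F_z$ must be $x|m$. So there is $y\in\mathbb N^m$ with $y_j\le n_j$ for $j\le m$ and $(z|m,x|m,y)\in S$. König's lemma gives an infinite $y$ as in (13). Hence $z\in Z$. ∎

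We now associate a process with each family $\mathcal F$. Its states are the *nodes* $(n,\sigma)$, where $n\in\mathbb N$ and $\sigma\subset\{1,\ldots,n-1\}$, and the *resting states* $r_1,r_2,\ldots$. Write $o=(1,\emptyset)$.

- At $(n,\sigma)$, the decision *skip* leads to $(n+1,\sigma)$ or to $o$, with probability $1/2$ each.
- At $(n,\sigma)$, the decision *take* leads to $(n+1,\sigma\cup\{n\})$ with probability $1/2$. Otherwise it leads to $r_n$ if $\sigma\cup\{n\}\in\mathcal F$, and to $o$ if not.
- At $r_n$ there is one decision. The system moves to $o$ with probability $4^{-n}$ and otherwise stays.

Every rule reaches $o$ with probability one. Every state is accessible from $o$, since $\mathcal F$ contains the singletons. By repeated attempts any state can be reached with probability one, so the law belongs to $\mathcal Q_0$.

**Lemma 7.** *This process has property (A) if and only if $\mathcal F$ is tall.*

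**Proof:** Let $0\le w\le1$, and let $\rho_n$ be the cost at $r_n$.

*Costs of non-randomized stationary rules.* Started at $o$, such a rule follows a single branch of nodes. Let $A\subset\mathbb N$ be the set of numbers taken along that branch. Every set $A$ arises in this way, and we regard $A$ as a point of the compact space $\mathcal C$. Put

$$A^*=\{n\in A:A\cap[1,n]\in\mathcal F\}.$$

Either $A^*$ is finite, or $A^*=A$ is an $\mathcal F$-set. By the estimate in (5), the average cost of the rule is the same from every state. Denote it by $Q(A)$.

During one cycle from $o$ to $o$, the $n$-th node of the branch is visited with probability $2^{1-n}$. The expected time spent at nodes is therefore $2$. The expected cost $c(A)$ incurred there lies in $[0,2]$ and is continuous in $A$. The expected time at $r_n$ is $2^{-n}4^n=2^n$ if $n\in A^*$, and zero otherwise. When $A^*$ is finite, it follows that

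$$Q(A)=\frac{c(A)+\sum_{n\in A^*}2^n\rho_n}{L(A)},\qquad L(A)=2+\sum_{n\in A^*}2^n.\tag{15}$$

When $A^*$ is infinite, the chain started at $o$ is null recurrent, so every finite set of states has limiting frequency zero. At any time, the probability of being at a node $(n,\sigma)$ with $n>d$ is at most $2^{-d}$. Thus the nodes together have limiting frequency zero, and

$$\liminf_{n\in A}\rho_n\le Q(A)\le\limsup_{n\in A}\rho_n.\tag{16}$$

Put

$$\gamma=\inf\{Q(A):A^*\text{ finite}\},\qquad\rho=\liminf_{n\to\infty}\rho_n.$$

By (15), $Q(\{n\})-\rho_n\to0$. Hence $\gamma\le\rho$.

*No rule does better than $\gamma$.* Fix $b<\gamma$. Choose $\delta>0$ and $n_0$ such that $\rho_n\ge b+\delta$ for $n>n_0$. The functions

$$\Phi_N(A)=c(A)-2b+\sum_{n\in A^*,\ n\le N}2^n(\rho_n-b)$$

are continuous on $\mathcal C$ and non-decreasing in $N\ge n_0$. Their limit is $L(A)(Q(A)-b)>0$ if $A^*$ is finite, and $+\infty$ otherwise. By compactness there is an $N\ge n_0$ with $\Phi_N>0$ on all of $\mathcal C$.

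Define a modified cost equal to $0$ at the states $r_n$ with $n>N$, and to $w-b$ elsewhere. For a node $v$, let $H(v)$ be the infimum, over branches through $v$, of the expected modified cost from $v$ until the next visit to $o$. Then $H$ is bounded and $H(o)=\inf_A\Phi_N(A)\ge0$. Set

$$h(o)=0,\qquad h(v)=H(v)\ \text{ at the other nodes},\qquad h(r_n)=\begin{cases}4^n(\rho_n-b),&n\le N,\\0,&n>N.\end{cases}$$

Separating the first decision of a branch gives, at every node $v$,

$$H(v)=\min_k\Big\{w_{vk}-b+\sum_jq_{vj}(k)h(j)\Big\}.$$

With a direct check at the resting states, this yields

$$b+h(i)\le w_{ik}+\sum_jq_{ij}(k)h(j)\qquad\text{for all }i,k.$$

Since $h$ is bounded, summing over time gives $Q_R(i)\ge b$ for every rule $R$. Letting $b\uparrow\gamma$, we find $g(i)=\gamma$ for all $i$.

*Tallness implies (A).* Suppose first that $\gamma=\rho$. Choose an infinite set along which $\rho_n\to\rho$, and an $\mathcal F$-set $A$ inside it. By (16), $Q(A)=\gamma$.

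Suppose next that $\gamma<\rho$. Choose $\delta>0$ with $\rho_n\ge\gamma+2\delta$ for all large $n$. By (15), there is a constant $C$ such that

$$L(A)\big(Q(A)-\gamma-2\delta\big)\ge-C$$

whenever $A^*$ is finite. If also $Q(A)\le\gamma+\delta$, then $L(A)\le C/\delta$. So $A^*\subset[1,M]$ for a fixed $M$. The set $\{A:A^*\subset[1,M]\}$ is compact, and $Q$ is continuous on it by (15). Hence $\gamma$ is attained.

*(A) implies tallness.* Suppose an infinite set $X$ contains no $\mathcal F$-set. Let the cost be $0$ at $r_n$ for $n\in X$, and $1$ everywhere else. Then $\gamma=0$. If $A^*$ is finite, $Q(A)\ge2/L(A)>0$. If $A^*$ is infinite, then $A\cap X$ is finite, and $Q(A)=1$ by (16). So no non-randomized stationary rule is optimal. ∎

Let $q^z$ be the law associated with $\mathcal F_z$. By Lemmas 6 and 7, the map $z\mapsto q^z$ is continuous, and $q^z$ has property (A) exactly when $z\in Z$. If a condition of the form (12) agreed with (A) on $\mathcal Q_0$, every $\mathbf\Pi^1_2$ subset of $\mathcal C$ would be $\mathbf\Sigma^1_2$, which is false.

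Finally, (A) is equivalent to the following statement: for every cost with values in $[0,1]$ and every sequence of rules $R_1,R_2,\ldots$, there is a non-randomized stationary $f$ with $Q_f(i)\le Q_{R_n}(i)$ for all $i$ and $n$. Since $Q_R(i)$ is a Borel function of $(q,w,R)$, this statement is $\mathbf\Pi^1_2$. The theorem is proved. ∎

## 5. Counter-Examples

**Example 1. Randomization is needed in Theorem 1.** It is known that randomization can lower $Q$ [12, Chapter 7]. The following example shows this in a recurrent process.

Fix a positive integer $M$. At state $e_n$, $n\ge1$, the cost is $1$, and one may move to $e_{n+1}$ or enter loop $n$. This loop passes deterministically through $n!$ states of cost $0$, then through $M\cdot n!$ states of cost $1$, and then returns to $e_1$.

Start at $e_1$. A non-randomized rule either eventually climbs the states $e_n$ forever or completes infinitely many loops. At the end of each loop its average cost is at least $M/(M+1)$. In both cases $Q\ge M/(M+1)$.

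Now fix $m$, choose $p$ uniformly from $\{1,\ldots,m\}$, and traverse the loops $p,p+m,p+2m,\ldots$ in order. Let $n!\le T<(n+1)!$. Unless $p\equiv n \pmod m$, the cost up to time $T$ is at most

$$M\sum_{l<n}l!+(n+m)^2=o(n!).$$

This mixture has $Q\le1/m$. So $g=0$, and by Theorem 1 a randomized rule attains this value.

**Example 2. Communication is not enough.** Let the states be $(n,d)$, with $n\ge1$ and $d\ge0$. At $(n,0)$ the cost is $1$, and one may move to $(n+1,0)$ or enter lane $n$ at $(n,1)$. At $(n,d)$ with $d\ge1$ the cost is $1/n$. From there the system returns to $(1,0)$ with probability $2^{-d}$ and otherwise moves to $(n,d+1)$. The process is communicating.

Each entry into a lane is permanent with probability $\prod_{d\ge1}(1-2^{-d})>0$. So under any rule there are almost surely finitely many entries, and the average cost along the path tends to a positive limit. Hence $Q_R>0$ for every $R$. From $(1,0)$, always choosing lane $n$ gives $Q=1/n$. Thus no rule is optimal at $(1,0)$.

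**Example 3. Boundedness is needed.** Modify Example 2 so that $(n,d)$, $d\ge1$, offers two deterministic decisions: move to $(n,d+1)$ at cost $1/n$, or return to $(1,0)$ at cost $4^d$. The process is recurrent, the costs are positive, and $g=0$.

Suppose $Q_R=0$ from $(1,0)$. Then the expected cost at time $t$ is at most $t$ for large $t$. By Markov's inequality and the Borel–Cantelli lemma, almost surely the cost at time $t$ is at most $t^3$ for all large $t$.

Consider such a path with infinitely many returns. Each completed excursion from $(1,0)$ costs at least its duration. A lane visit in progress at a large time $T$ ends at a depth $d$ with $4^d\le(T+d)^3$, so $d=O(\log T)$. The cost up to $T$ is therefore at least $T-O(\log T)$.

On a path with finitely many returns, the average cost tends to a positive limit. Fatou's lemma now gives $Q_R>0$, a contradiction. So no rule is optimal at $(1,0)$.

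## 6. Remarks

Lemma 1 does not use the denumerability of $I$. In the Borel model of [24], flows are sequences of probability measures on the state-decision pairs, and each is generated by a Markov rule [4, Chapter 9]. For bounded costs, [24, Theorem 3.2] supplies a rule that is $\varepsilon$-optimal at all states. The proof of Theorem 1(iii) therefore applies unchanged. In particular, a Borel model with bounded costs and constant $g$ has an optimal rule at every state, without any continuity or compactness assumption.

Stability cannot be omitted from Theorem 2. If $\mathcal F$ consists of all finite sets, the process of Lemma 7 has property (A). It violates (L), because it has a null recurrent stationary rule.

Two questions remain open here. The Markov rule in Theorem 1(i) depends on the initial distribution, and we do not know whether one Markov rule can serve for all initial states. Also, Theorem 2 assumes communication, and we have not characterized the non-communicating processes in which every bounded cost has a stable optimal stationary rule.
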